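# The Price of Decomposition in Information Filtering When Users Can Leave

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Bayesian information filtering with $k$ item categories and independent Beta priors. When the user's lifetime is unaffected by what is forwarded, Zhao and Frazier showed that a separate threshold rule for each category is optimal. We measure how much of this result survives when irrelevant items can drive the user away. If forwarding is free and relevant items leave the departure probability unchanged, separate threshold rules earn at least a $1/e$ fraction of the optimal reward. No policy that keeps the categories' feedback separate guarantees a larger constant, even when the effect of one irrelevant item is arbitrarily small. Adding a forwarding cost changes the worst-case fraction to exactly $1/k$. If forwarding is free and relevant items divide the departure probability by $R$, the worst-case loss factor is $\Theta(1+\log R)$ for threshold rules. For arbitrary policies with separate feedback, it is at least of order $\log R/\log\log R$.

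## 1 Introduction

An information filter watches a stream of items and chooses which ones to show to a user. It learns the user's interests only from the items it shows, so it must balance learning against the risk of showing something irrelevant. Zhao and Frazier (2014a) solved this problem for items that fall into $k$ categories with independent Beta priors. They proved that it splits into $k$ single-category problems, each solved by comparing a posterior mean with a threshold. This decomposition is what makes their optimal policy computable.

The decomposition assumes that the user's lifetime is independent of the user's interests and of the filter's decisions. Zhao and Frazier report that independence of lifetime and interests is violated in the arXiv.org logs, and leave more general models open. One natural source of such dependence is that users who see irrelevant items leave sooner. The categories then interact even though their priors are independent, because an experiment in one category endangers the future reward of all the others.

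In this paper, we determine how far the decomposition extends to such users. An irrelevant forwarded item multiplies the probability that the user stays by $1-\delta$. A relevant one divides the probability that the user leaves by $R\ge1$. Each forwarded item costs $c$. We compare the optimal policy with two smaller classes:

- *Threshold policies* have the form found by Zhao and Frazier.
- *Separable policies* may do anything except use feedback from one category to make a decision in another.

The table gives the worst-case ratio of the optimal reward to the best reward in each class. The worst case is over all parameters not fixed in that row.

| Setting | Threshold policies | Separable policies |
|---|---|---|
| $\delta=0$, $R=1$ (Zhao and Frazier) | $1$ | $1$ |
| $c=0$, $R=1$ | $e$ | $e$ |
| $0<c<1$, $R=1$, $k$ categories | $k$ | $k$ |
| $c=0$, $R$ large | $\Theta(\log R)$ | between $\Omega(\log R/\log\log R)$ and $O(\log R)$ |

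The ratios $e$ and $k$ are approached as $\delta\downarrow0$, so the decomposition is not uniformly stable under small effects on departure. On the positive side, thresholds that come arbitrarily close to the factor $e$ can be computed by bisection on a single price, solving $k$ two-dimensional dynamic programs at each step. Our lower bounds use Beta priors concentrated near $0$ and $1$.

The closest model of departure is the departing bandit of Ben-Porat et al. (2022), in which a user who does not click may leave. They characterize optimal planning for a single user type and for two types with two categories. Keinan and Ben-Porat (2025) treat users who leave at the first dislike, by branch-and-bound and by dynamic programs exponential in the number of types or categories. Cao et al. (2020) study regret when users can abandon a list. In these works the system chooses what to offer. When it has that choice and the arms are independent, index policies can accommodate termination (Sonin 2008). A filter can only accept or reject what arrives. The filtering models of Zhao and Frazier (2014b) and Chen and Frazier (2016) add periodic review and linear features, but keep the lifetime exogenous. We know of no earlier guarantee or lower bound for category-by-category filtering with outcome-dependent departure.

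Our ratios are analogous to adaptivity gaps (Dean et al. 2008, Gupta et al. 2017), although our restricted policies remain adaptive within each category. Pricing a shared constraint and then rounding follows Whittle (1988) and Guha and Munagala (2007). The inequality behind our rounding is the univariate step of Gurvits (2008), and we use the proof of it given by Laurent and Schrijver (2010).

Section 2 states the model. Section 3 constructs threshold policies and gives their guarantees, and Section 4 gives the lower bounds. Appendix A describes the computation, and Appendix B contains the proofs.

## 2 Mathematical Model

The categories $X_1,X_2,\ldots$ of the arriving items are i.i.d. on $\{1,\ldots,k\}$, where $k\ge2$ and $p_x=P(X_n=x)>0$. The relevance probabilities $\theta_x\sim\mathrm{Beta}(\alpha_{0x},\beta_{0x})$ are independent, with means $\mu_x$. Given the categories and $\theta$, the relevance indicators $Y_n$ are independent Bernoulli$(\theta_{X_n})$ variables.

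After seeing $X_n$, the filter forwards the item ($U_n=1$) or discards it ($U_n=0$). It observes $Y_n$ only if it forwards, and it earns $U_n(Y_n-c)$, where $0\le c<1$. We call a forwarded item a *hit* if it is relevant and a *miss* otherwise.

The user is present for the first item. After each item, the user stays for the next one with probability
$$\gamma\ \text{ after a discard},\qquad \gamma_+\ \text{ after a hit},\qquad (1-\delta)\gamma\ \text{ after a miss},$$
where $0<\gamma\le\gamma_+<1$ and $0<\delta<1$. We write
$$T=\frac1{1-\gamma},\qquad R=\frac{1-\gamma}{1-\gamma_+}.$$
The model of Zhao and Frazier is the boundary case $\delta=0$, $R=1$, up to a factor $\gamma$ common to all policies.

Staying reveals nothing beyond the feedback. We may therefore let the stream run forever and weight each reward by the probability that the user is still present. Let $C(n)$ and $F(n)$ count the hits and misses among the first $n$ items, and set
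$$L(n)=\gamma^{\,n-C(n)}\,\gamma_+^{\,C(n)}\,(1-\delta)^{F(n)}.$$
The value of a policy $\pi$ is
$$V^\pi=E^\pi\sum_{n\ge1}L(n-1)\,U_n(Y_n-c).\tag{1}$$

A *threshold rule* for category $x$ forwards when the posterior $\mathrm{Beta}(\alpha,\beta)$ of $\theta_x$ satisfies $\alpha/(\alpha+\beta)\ge\mu_x^*(\alpha+\beta)$, for some function $\mu_x^*$ with values in $[0,\infty]$. A discard leaves the posterior unchanged, so such a rule never resumes forwarding. A *threshold policy* uses one threshold rule in each category.

A policy is *separable* if $U_n$ depends only on $X_1,\ldots,X_n$ and on the earlier decisions and feedback in category $X_n$. Separable policies may wait, and may coordinate through the public sequence of categories. They include every policy assembled from single-category policies.

Let $V^{\rm th}\le V^{\rm sep}\le V^*$ be the suprema of (1) over threshold policies, separable policies and all policies.

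## 3 Solution Method and Guarantees

We summarize a single-category policy by two numbers: how well it preserves the user, and how many hits it earns. Section 3.1 trades these against each other at a price $z$. Section 3.2 chooses the price and recombines the categories. Section 3.3 compares the result with the optimal policy.

### 3.1 Single-category subproblems

Fix a rate $s>0$ and weights $w_0,w_+,w_-\in(0,1]$ for a discard, a hit and a miss, with $w_+\ge w_-$. Let the items arrive at the points of a rate-one Poisson process, so that the categories arrive as independent Poisson processes of rates $p_x$. Let $K_x(u)$ be the product of the weights of the category-$x$ items up to time $u$. Let $\zeta$ be an independent, unobserved exponential time of rate $s$.

For a policy in category $x$, which may observe that category's arrival times and feedback, define
$$g=E\,K_x(\zeta),\qquad v=E\sum_{\text{hits at times }u<\zeta}K_x(u-),\qquad f_x(z)=\sup\,(g+zv)\quad(z>0).\tag{2}$$
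The supremum is over all such policies.

Write $\lambda_x=p_x/(p_x+s)$ and $\mu=\alpha/(\alpha+\beta)$. Because $\zeta$ is memoryless, $f_x(z)$ is the value at the prior of the unique bounded solution of
$$f(\alpha,\beta)=1-\lambda_x+\lambda_x\max\{w_0f(\alpha,\beta),\,Q(\alpha,\beta)\},\tag{3}$$
where
$$Q(\alpha,\beta)=\mu\,[z+w_+f(\alpha+1,\beta)]+(1-\mu)\,w_-f(\alpha,\beta+1).$$

**Lemma 1.** *A threshold rule attains $f_x(z)$. A threshold rule is also optimal among the rules that forward an initial run of at most $M$ items and then stop.*

### 3.2 Recombining the categories

Let $K(n)$ be the product of the weights of the first $n$ items, and define the auxiliary value
$$\widehat V^\pi=E^\pi\sum_{n\ge1}(1+s)^{-n}K(n-1)\,U_nY_n .$$

**Lemma 2.** *If a threshold policy $\pi$ has the pair $(g_x,v_x)$ in category $x$, then*
$$\widehat V^\pi\ \ge\ \sum_{x}v_x\prod_{y\ne x}g_y .\tag{4}$$

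The categories share the horizon $\zeta$, which prevents an exact factorization. However, a threshold rule's hit rate and its weight both decrease with time, so the dependence works in our favor.

The next result chooses the rules. Put $G_k=(1-1/k)^{k-1}$, which exceeds $1/e$.

**Proposition 1.** *The supremum of $\widehat V^\pi$ over threshold policies is at least $G_k\Phi$, where*
$$\Phi=\inf_{z>0}\ \frac1z\prod_x f_x(z).$$

To see where the constant comes from, call $zv_x/(g_x+zv_x)$ the *share* of category $x$. We adjust $z$ until the shares sum to one. The right side of (4) is then $z^{-1}\prod_x f_x(z)$ times the probability that exactly one of $k$ independent events occurs, where the events' probabilities are the shares.

### 3.3 Guarantees

We begin with $R=1$, and take
$$(w_0,w_+,w_-)=(1,1,1-\delta),\qquad s=(1-\gamma)/\gamma.\tag{5}$$
Then $\widehat V^\pi=\gamma V^\pi$ when $c=0$. Also, $\lambda_x$ equals the per-category discount factor $\gamma_x=p_x\gamma/(p_x\gamma+1-\gamma)$ of Zhao and Frazier. After shifting and rescaling, (3) is their recursion with cost $\delta/(z+\delta)$, except that the continuation value after a miss is multiplied by $1-\delta$.

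**Lemma 3.** *Let $R=1$ and use (5). Under any policy, let $H_x$ and $\bar H_x$ be the expected numbers of hits and misses in category $x$ before the user leaves. Then $\delta\sum_x\bar H_x\le1$, and for every $z>0$,*
$$\gamma\,(zH_x-\delta\bar H_x)\le f_x(z)-1.$$
*Equality holds in the last display for the policy that uses an optimal threshold rule in category $x$ and discards all other items.*

Together with Proposition 1, this gives our first guarantee.

**Theorem 1.** *If $c=0$ and $R=1$, then*
$$V^{\rm th}\ \ge\ (1-1/k)^{k-1}\,V^*\ \ge\ V^*/e .$$
*For $0<\varepsilon<1$, a threshold policy of value at least $(1-\varepsilon)G_kV^*$ can be computed with a number of arithmetic operations polynomial in $k$, $T$, $\log(1/\varepsilon)$ and $\log(1/\min_x\gamma_x\mu_x)$.*

With a forwarding cost, Lemma 3 gives only the guarantee of running the best single category. Section 4 shows that nothing more is true in general.

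**Proposition 2.** *If $0<c<1$ and $R=1$, then $V^{\rm th}\ge V^*/k$.*

When $R>1$, a category can protect the others as well as endanger them. Survival to a fixed time is a product over categories, and maximizing the expectation of such a product decomposes exactly. The following lemma uses this fact to show that threshold policies compete with every policy at any one time scale.

**Lemma 4.** *Let $c=0$, and let $(M_t)$ be an independent rate-one Poisson counting process. For every policy $\pi$ and every $t>0$,*
$$E^\pi\big[L(M_t)\,C(M_{t/2})\big]\le e^2\,V^{\rm th}.$$

The relevant time scales lie between $T$ and $RT$, and summing over them costs a logarithm.

**Theorem 2.** *If $c=0$, then $V^*\le1400\,(1+\ln R)\,V^{\rm th}$ for every $R\ge1$.*

We have not optimized this constant.

## 4 Lower Bounds

Our examples are easiest to describe with $\theta_x\in\{0,1\}$, so that the first item forwarded from a category reveals $\theta_x$. We call that item the category's *test*. The following remark converts these examples to Beta priors.

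**Remark 1.** *Fix the other parameters. Replace a prior on $\{0,1\}$ with mean $\xi\in(0,1)$ by $\mathrm{Beta}(\eta\xi,\eta(1-\xi))$, and a point mass at $0$ by $\mathrm{Beta}(\eta,1)$. As $\eta\downarrow0$, $V^\pi$ converges to its original value uniformly over all policies.*

### 4.1 Departure caused by irrelevant items

**Theorem 3.** *Let $R=1$, $k\ge2$, $0<\delta<1$ and $0<\varepsilon<1$. In each case below there is an instance with equally likely categories, identical Beta priors and $V^*>0$ that satisfies the stated inequality.*

1. *If $c=0$, then $V^*\ge(1-\varepsilon)\,e\,(1-\delta)\big(1-(1-\delta)^k\big)\,V^{\rm sep}$.*
2. *If $0<c<1$, then $V^*\ge(1-\varepsilon)\,\delta^{-1}\big(1-(1-\delta)^k\big)\,V^{\rm sep}$.*

Letting $k\to\infty$ and then $\delta\downarrow0$ in part 1 shows that $e$ is the best constant in Theorem 1. Letting $\delta\downarrow0$ in part 2 shows that $k$ is the best constant in Proposition 2.

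In these instances, each category has a small chance of being valuable. An unrestricted policy tests categories until it finds a valuable one, and then stops taking risks. A separable policy cannot tell the other categories to stop. When $c>0$, we make each test barely profitable, so that the risk it poses to earlier discoveries outweighs its profit. Barak et al. (2025) use barely profitable trials in a similar way for Pandora's box.

### 4.2 Retention caused by relevant items

**Theorem 4.** *Let $c=0$, $R\ge4$ and $m=\lfloor\log_2R\rfloor$. In each case below there is an instance with $m+1$ categories and Beta priors that satisfies the stated inequality.*

1. *For every $0<\delta<1$, $\ V^*\ge\dfrac{\delta(1-\delta)(m-1)}{17}\,V^{\rm th}$.*
2. *If $m\ge8$ and $\delta=1-1/\ln m$, then $V^*\ge\dfrac{m-1}{1800\ln m}\,V^{\rm sep}$.*

Here the categories have frequencies $1/2,1/4,1/8,\ldots$. Each successful test roughly doubles the user's lifetime and succeeds with probability $1/2$. An unrestricted policy therefore collects a comparable reward at each of $m$ time scales, while a threshold policy must choose one scale in advance. A separable policy can also postpone its tests, which is why our bound for that class is weaker.

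## 5 Conclusion

When irrelevant items can end the user's participation, category-by-category filtering is no longer optimal. If departure is the only penalty and relevant items do not improve retention, its worst-case price is exactly $e$, and threshold rules attain this bound. A forwarding cost raises the price to $k$. Without that cost, retention by a factor $R$ raises the price of threshold rules to order $\log R$.

For separable policies with retention, our bounds differ by a factor of $\log\log R$, and we do not know which is tight. We give no upper bound when $c>0$ and $R>1$. It is also open how large the losses can be for a fixed prior, such as one fitted to arXiv.org data.

## Appendix A. Computation of the thresholds

This appendix gives the algorithm for Theorem 1, with the parameters (5). Set
$$\eta=\frac{\varepsilon}{2k+1},\qquad z_{\min}=\frac1{2T},\qquad z_{\max}=\frac4{\min_x\gamma_x\mu_x},\qquad M=\lceil T\ln(2Tz_{\max}/\eta)\rceil .$$
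For a price $y$, backward induction finds in each category the best rule that forwards an initial run of at most $M$ items. It also gives that rule's pair $(g_x,v_x)$. This takes $O(kM^2)$ operations in total. Let $\Sigma(y)=\sum_x yv_x/(g_x+yv_x)$.

**Algorithm 1.**

1. Starting from $[z_{\min},z_{\max}]$, bisect until $z<z'\le(1+\eta)z$, maintaining $\Sigma(z)\le1\le\Sigma(z')$.
2. For $j=0,\ldots,k$, form the policy that uses the rules for $z'$ in categories $1,\ldots,j$ and the rules for $z$ in the others.
3. Return the one of these policies that maximizes the right side of (4).

The proof of Proposition 1 applies once we check that these rules are nearly optimal and that the initial interval is valid.

Stopping an optimal rule after $M$ items does not decrease $g$, and it decreases $v$ by at most $\sum_{\ell>M}\gamma_x^\ell\le T\gamma^M$. The loss in $g+yv$ is thus at most $\eta/2$ for $y\le z_{\max}$. Since $f_x\ge1$, the computed rule satisfies
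$$g_x+yv_x\ge f_x(y)/(1+\eta)\ge1/2.$$

Because $v_x\le p_xT$, we get $\Sigma(z_{\min})\le2z_{\min}T=1$. Because $f_x(y)\ge y\gamma_x\mu_x$ and $g_x\le1$, every share at $z_{\max}$ is at least $1/2$, so $\Sigma(z_{\max})\ge1$. The returned policy therefore has
$$\widehat V^\pi\ge(1+\eta)^{-2k-1}G_k\Phi\ge(1-\varepsilon)G_k\Phi.$$

## Appendix B. Mathematical Proofs

### Proof of Lemma 1

Discarding forever has value $f^0=(1-\lambda_x)/(1-\lambda_xw_0)$. A discard does not change the state, so (3) is equivalent to
$$f=\max\{f^0,\ 1-\lambda_x+\lambda_xQ\}.$$
Iterating this contraction from $f\equiv f^0$ gives the values of the truncated problems, and these converge to $f$.

We claim that every iterate is nondecreasing in $\alpha$ when $\alpha+\beta$ is fixed. Suppose one iterate is. Then $z+w_+f(\alpha+1,\beta)$ and $w_-f(\alpha,\beta+1)$ are both nondecreasing, and the first is at least the second. Since $\mu$ increases with $\alpha$, $Q$ is nondecreasing, and so is the next iterate. The property passes to the limit.

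It is optimal to forward exactly when $1-\lambda_x+\lambda_xQ>f^0$. Among the finitely many reachable states with a given $\alpha+\beta$, this is a threshold condition on $\mu$. In a truncated problem, $\alpha+\beta$ also determines how many items may still be forwarded, so the same conclusion holds. ∎

### Proof of Lemma 2

The $n$th arrival precedes $\zeta$ with probability $(1+s)^{-n}$. Thus $\widehat V^\pi$ is the expected weighted number of hits before $\zeta$. Let $a_x(u)$ indicate that category $x$ is still being forwarded at time $u$, and put
$$\phi_x(u)=E\,K_x(u),\qquad r_x(u)=p_x\,E[K_x(u)\,a_x(u)\,\theta_x].$$
The categories evolve independently, so
$$\widehat V^\pi=\frac1s\sum_xE\Big[r_x(\zeta)\prod_{y\ne x}\phi_y(\zeta)\Big].$$

Both $K_x$ and $a_x$ are nonincreasing on every path. Hence all the $r_x$ and $\phi_x$ are nonnegative and nonincreasing. By Chebyshev's association inequality, the expectation of a product of such functions of $\zeta$ is at least the product of their expectations. Finally, $E\,r_x(\zeta)/s=v_x$ and $E\,\phi_y(\zeta)=g_y$. ∎

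### Proof of Proposition 1

We first show that if $\sigma_x\ge0$ and $\sum_x\sigma_x=1$, then
$$\sum_x\sigma_x\prod_{y\ne x}(1-\sigma_y)\ \ge\ \prod_y(1-\sigma_y)^{1-\sigma_y}\ \ge\ G_k.\tag{6}$$
The first inequality is the arithmetic–geometric mean inequality with weights $\sigma_x$, taking $0^0=1$. The second follows from convexity of $u\ln u$, because the numbers $1-\sigma_y$ have average $1-1/k$.

Fix $0<\eta\le1$. For each price $y$ and category $x$, choose a threshold rule whose pair $A_x(y)=(g_x,v_x)$ satisfies $g_x+yv_x\ge f_x(y)/(1+\eta)$. Let $\Sigma(y)$ be the sum of the shares $yv_x/(g_x+yv_x)$.

All pairs are bounded, and each category has a rule with $g>0$ and $v>0$. Hence $\Sigma(y)\to0$ as $y\downarrow0$, and $\Sigma(y)\to k$ as $y\to\infty$. Bisection, which needs no continuity of $\Sigma$, gives $z<z'\le(1+\eta)z$ with $\Sigma(z)\le1\le\Sigma(z')$.

Now follow a continuous path. Holding the price at $z$, move each pair linearly from $A_x(z)$ to $A_x(z')$, one category at a time. Then raise the price from $z$ to $z'$. At every point of the path, with current price $y$,
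$$g_x+yv_x\ge f_x(z)/(1+\eta)^2.$$
This holds at both ends of each segment, because $f_x$ is nondecreasing and $g+zv\ge(g+z'v)/(1+\eta)$.

The sum of the shares is continuous along the path, so it equals one somewhere. At that point, with shares $\sigma_x$, inequality (6) gives
$$\sum_xv_x\prod_{x'\ne x}g_{x'}=\frac1y\prod_x(g_x+yv_x)\cdot\sum_x\sigma_x\prod_{x'\ne x}(1-\sigma_{x'})\ \ge\ \frac{G_k\,\Phi}{(1+\eta)^{2k+1}}.$$
At most one pair lies strictly inside its segment. The left side is affine in that pair, so moving it to one of the two ends does not decrease the left side. The resulting pairs belong to a threshold policy. Apply Lemma 2 and let $\eta\downarrow0$. ∎

### Proof of Lemma 3

On every path, the $j$th miss is counted with weight at most $(1-\delta)^{j-1}$. This gives $\delta\sum_x\bar H_x\le1$.

Fix $x$ and let $W=f-1\ge0$. Under (5), equation (3) reads $W=\gamma_x\max\{W,Q-1\}$, where
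$$Q-1=\mu\,[z+W(\alpha+1,\beta)]+(1-\mu)\,[-\delta+(1-\delta)W(\alpha,\beta+1)].$$
Let $W_n$ be $W$ evaluated at the posterior of $\theta_x$ after $n$ items. Define
$$\rho_n=\gamma L(n-1)\,\mathbf 1\{X_n=x\}\,U_n\,[zY_n-\delta(1-Y_n)].$$
An item from another category leaves this posterior unchanged and multiplies $L$ by at most $\gamma$. Therefore
$$E[\rho_n+L(n)W_n\mid\text{past}]\le\gamma L(n-1)\Big[p_x\frac{W_{n-1}}{\gamma_x}+(1-p_x)W_{n-1}\Big]=L(n-1)W_{n-1}.$$
Sum over $n$, and use that $L(n)W_n\to0$ uniformly. This gives $\gamma(zH_x-\delta\bar H_x)\le W_0=f_x(z)-1$. For the policy described in the lemma, every step is an equality. ∎

### Proof of Theorem 1

For any policy and any $z>0$, Lemma 3 and $f_x\ge1$ give
$$z\gamma V^\pi=\gamma z\sum_xH_x\le1+\sum_x(f_x(z)-1)\le\prod_xf_x(z).$$
Hence $\gamma V^*\le\Phi$. Since $\widehat V^\pi=\gamma V^\pi$, Proposition 1 gives $V^{\rm th}\ge G_kV^*$. Appendix A gives the computational claim. ∎

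### Proof of Proposition 2

Take $z=\delta(1-c)/c$. Then
$$V^\pi=\sum_x[(1-c)H_x-c\bar H_x]=\frac c\delta\sum_x(zH_x-\delta\bar H_x)\le\frac c{\delta\gamma}\sum_x(f_x(z)-1).$$
By the equality case of Lemma 3, a threshold policy earns the largest of the $k$ terms on the right. ∎

### Proof of Lemma 4

Use the weights $(w_0,w_+,w_-)=(\gamma,\gamma_+,(1-\delta)\gamma)$ and the rate $s=2/t$. Then $K(n)=L(n)$ and $\widehat V^\pi\le V^\pi$. Proposition 1 gives $\Phi\le eV^{\rm th}$.

View $(M_u)$ as the arrival process of the items. Let $C_x$ be the number of hits in category $x$ by time $t/2$. For $z>0$, put $\Psi_x=K_x(t)(1+zC_x)$, which is nonnegative and is bounded because $\gamma_+<1$. Then
$$z\,L(M_t)\,C(M_{t/2})\le\prod_x\Psi_x.\tag{7}$$

**Step 1: the product decomposes.** Let the state of a category record its numbers of discards, misses, hits by time $t/2$, and later hits. Let $J_x(u,\cdot)$ be the value function for maximizing $E\Psi_x$ in category $x$ alone, with arrival times observed. It is the bounded solution of
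$$-\partial_uJ_x=p_x\Big(\max_{a\in\{0,1\}}P^a_{x,u}J_x-J_x\Big),\qquad J_x(t,\cdot)=\Psi_x,$$
where $P^a_{x,u}$ is the transition operator for an item that arrives at time $u$ and receives action $a$.

The priors are independent, so in the joint problem $P^a_{x,u}$ acts on coordinate $x$ only. Since every $J_x$ is nonnegative, the product rule shows that $J=\prod_xJ_x$ satisfies
$$-\partial_uJ=\sum_xp_x\Big(\max_aP^a_{x,u}J-J\Big).$$
This is Bellman's equation for maximizing $E\prod_x\Psi_x$ in the joint problem. Consequently,
$$E^\pi\prod_x\Psi_x\le\prod_x\sup E\Psi_x,\tag{8}$$
where each supremum is over single-category policies.

**Step 2: replacing the fixed horizon by an exponential one.** We show that $\sup E\Psi_x\le f_x(ez)$. Fix a single-category policy, and let $a(u)$ be the action it would apply to an item arriving at time $u$. Write $\bar w(0,\theta)=w_0$ and $\bar w(1,\theta)=\theta w_++(1-\theta)w_-$. The expected weight decreases at rate
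$$D(u)=p_x\,E\big[K_x(u)\,(1-\bar w(a(u),\theta_x))\big]\ge0,$$
so $E K_x(t)=1-\int_0^tD$.

Choose $u_0\in[t/2,t]$ with $D(u_0)\le(2/t)\int_{t/2}^tD$. Modify the policy so that it applies the action $a(u_0)$ to every item after $u_0$. Because $K_x$ is nonincreasing, the modified rate of decrease is at most $D(u_0)$ at all later times. The pair $(g,v)$ of the modified policy therefore satisfies
$$1-g\le\int_0^{u_0}e^{-su}D(u)\,du+D(u_0)\frac{e^{-su_0}}s\le\int_0^{t/2}D+\frac2e\int_{t/2}^tD\le1-EK_x(t).$$

The two policies agree up to time $t/2$, and $P(\zeta>t/2)=1/e$. Hence $v\ge e^{-1}E[K_x(t)C_x]$, where the expectation is under the original policy. It follows that $E\Psi_x\le g+ezv\le f_x(ez)$.

Combining this with (7) and (8), and minimizing over $z$, gives
$$E^\pi[L(M_t)C(M_{t/2})]\le e\Phi\le e^2V^{\rm th}.\qquad∎$$

### Proof of Theorem 2

Fix $\pi$ and write $V^\pi=E^\pi\sum_{n\ge0}L(n)U_{n+1}Y_{n+1}$. We split the terms into three groups.

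**Group 1: $n<144$.** Each term has expectation at most $EY_1$. Forwarding everything is a threshold policy and earns at least $EY_1$. This group contributes at most $144V^{\rm th}$.

**Group 2: $n\ge144$, and either $n\le T$ or $C(n)<7n/8$.** For these terms,
$$L(n)\le4^{1/8}\gamma^{n/8}(1-\delta)^{F(n)}.$$
If $C(n)<7n/8$, this follows from the definition of $L$. If $n\le T$, then $T\ge2$, and it follows from $\gamma^T\ge1/4$.

The group thus contributes at most $4^{1/8}$ times the optimal value of the instance with $R=1$ and discount factor $\gamma^{1/8}$. By Theorem 1, that value is at most $e$ times the supremum, over threshold policies, of
$$\sum_{n\ge0}\gamma^{n/8}b_n,\qquad b_n=E[(1-\delta)^{F(n)}U_{n+1}Y_{n+1}].$$
For a threshold policy,
$$b_n=\sum_xp_x\,E\big[(1-\delta)^{F(n)}\,\theta_x\,\mathbf 1\{x\text{ is still forwarded after }n\text{ items}\}\big],$$
which is nonincreasing in $n$. Grouping the terms in blocks of eight gives
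$$\sum_n\gamma^{n/8}b_n\le8\sum_n\gamma^nb_n\le8V^{\rm th}.$$
The last step uses $L(n)\ge\gamma^n(1-\delta)^{F(n)}$. Group 2 contributes at most $8e\,4^{1/8}V^{\rm th}\le26V^{\rm th}$.

**Group 3: $n\ge144$, $n>T$ and $C(n)\ge7n/8$.** Take $t=n/2$. By Chebyshev's inequality, the event
$$\{M_{t/2}\ge3n/16,\ M_t\le3n/4\}$$
has probability at least $1-72/n\ge1/2$. It is independent of the items and decisions. When it occurs and $C(n)\ge7n/8$, we have $C(M_{t/2})\ge n/16$ and $L(n)\le\gamma_+^{n/4}L(M_t)$. Lemma 4 therefore gives
$$E^\pi\big[L(n)\,\mathbf 1\{C(n)\ge7n/8\}\big]\le32e^2\,\frac{\gamma_+^{n/4}}n\,V^{\rm th}.$$
Since $1-\gamma_+^{1/4}\ge1/(4RT)$,
$$\sum_{n>T}\frac{\gamma_+^{n/4}}n\le\sum_{T<n\le RT}\frac1n+\frac1{RT(1-\gamma_+^{1/4})}\le5+\ln R.$$

The three groups sum to at most $[170+32e^2(5+\ln R)]V^{\rm th}\le1400(1+\ln R)V^{\rm th}$. ∎

### Proof of Remark 1

The priors converge weakly on $[0,1]$, so their moments converge. The joint law of the first $n$ categories and relevance indicators therefore converges in total variation. Under any policy, the later steps contribute at most $\gamma_+^n/(1-\gamma_+)$ in absolute value. ∎

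### Proof of Theorem 3

By Remark 1, we may take $p_x=1/k$ and $\theta_x\in\{0,1\}$ with $P(\theta_x=1)=\xi$. Define
$$B=\frac{\gamma}{k(1-\gamma)},\qquad\Delta=\xi(1-c)(1+B)-(1-\xi)c.$$
Here $B$ is the expected discounted number of future items in one category. Thus $\Delta$ is the value of a test that, if successful, is followed by forwarding only that category.

Consider the policy that tests each category when it first appears, until it gets a hit, and then forwards only the successful category. If $\nu_j$ is the step at which the $j$th distinct category appears, its value is
$$\Delta\sum_{j=1}^k[(1-\xi)(1-\delta)]^{j-1}E\gamma^{\nu_j-1}.$$
Hence, as $\gamma\uparrow1$ and $\xi\downarrow0$ with $\Delta>0$,
$$\liminf V^*/\Delta\ge\delta^{-1}\big(1-(1-\delta)^k\big).\tag{9}$$

Under a separable policy, a category has no feedback before its test. The test times are therefore stopping times of the sequence $(X_n)$ alone. Given that sequence, the histories of different categories are independent.

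**Part 1.** Let $S_n$ be the set of categories tested before step $n$, which is determined by $X_1,\ldots,X_{n-1}$. Put $\omega=\xi+(1-\xi)(1-\delta)$. The tests themselves earn at most $k\xi$ in expectation.

Any other hit at step $n$ requires $X_n\in S_n$ and $\theta_{X_n}=1$. Each other category $y\in S_n$ with $\theta_y=0$ has already produced a miss. The expected reward from such a hit is thus at most
$$\gamma^{n-1}\,\frac\xi k\,E\big[|S_n|\,\omega^{|S_n|-1}\big].$$
Summing over $n$,
$$V^{\rm sep}\le k\xi+\frac{\xi}{k(1-\gamma)}\max_{1\le j\le k}j\omega^{j-1}.$$
Since $\Delta=\xi(1+B)$, letting $\gamma\uparrow1$ and $\xi\downarrow0$ gives
$$\limsup V^{\rm sep}/\Delta\le\max_jj(1-\delta)^{j-1}\le\frac1{e\,\delta(1-\delta)}.$$
Comparison with (9) proves part 1.

**Part 2.** Put $\Gamma=\xi(1-\xi)(1-c)\delta B$. For each $\gamma$, choose $\xi$ slightly above the root of $\Delta=0$, so that $0<\Delta\le\Gamma$. The root tends to zero as $\gamma\uparrow1$, so we can arrange that (9) applies. It remains to show that $V^{\rm sep}\le\Delta$.

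Let the tests occur at steps $\tau_1<\tau_2<\cdots$, in categories $x_1,x_2,\ldots$. Terms involving a test that never occurs are taken to be zero. Let
$$A_j=E\big[(1-\delta)^{F(\tau_j-1)}\mid X_1,X_2,\ldots\big].$$
Then $A_j$ depends only on $X_1,\ldots,X_{\tau_j}$, and $A_{j+1}\le A_j$. Given the category sequence, $F(\tau_j-1)$, $\theta_{x_j}$ and $\theta_{x_{j+1}}$ are independent.

If $\theta_{x_j}=0$, category $x_j$ loses $c$ at its test and earns nothing afterward. If $\theta_{x_j}=1$, it earns at most $1-c$ for each of its items from step $\tau_j$ onward. Its items after step $\tau_{j+1}$ carry an additional factor of at most $1-\delta$ whenever $\theta_{x_{j+1}}=0$. By the strong Markov property of $(X_n)$, the expected contribution of category $x_j$ is at most
$$\Delta\,E[\gamma^{\tau_j-1}A_j]-\Gamma\,E[\gamma^{\tau_{j+1}-1}A_j].$$
Summing over $j$ and using $A_{j+1}\le A_j$ gives
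$$V^\pi\le\Delta+(\Delta-\Gamma)\sum_{j\ge1}E[\gamma^{\tau_{j+1}-1}A_j]\le\Delta.\qquad∎$$

### Proof of Theorem 4

Number the categories $0,1,\ldots,m$. For $x\ge1$, let $p_x=2^{-x}$ and let $\theta_x$ be uniform on $\{0,1\}$. Let $p_0=2^{-m}$ and $\theta_0=0$. Write $\kappa=1-\delta$, $\gamma=1-q$ and $\gamma_+=1-q/R$. We let $q\downarrow0$ and then apply Remark 1.

For part 1, we bound all policies that, in each category, either test the first item or never forward. This class does not depend on the prior, and it contains every threshold policy.

**An unrestricted policy.** Test categories $1,2,\ldots,m$ in order, stop testing at the first miss, and afterward forward exactly the categories that gave hits. The duration of the testing phase has a distribution that does not depend on $q$.

For $2\le j\le m$, the first miss occurs in category $j$ with probability $2^{-j}$. As $q\downarrow0$, the user then survives the testing phase with probability tending to $\kappa$. Each later step gives a hit with probability at least $1/2$, and causes departure with probability at most $q(2^{1-j}+1/R)\le q2^{2-j}$. Thus
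$$\liminf_{q\downarrow0}qV^*\ge\sum_{j=2}^m2^{-j}\kappa\,2^{j-3}=\frac{\kappa(m-1)}8.\tag{10}$$

**Reduction for separable policies.** We use $V^\pi\le\sum_{n\ge0}E\,L(n)$. Condition on the category sequence, which fixes the test time $\tau_x$ of each category. Let $N_x(n)$ count the category-$x$ items among the first $n$. The factor that category $x$ contributes to $L(n)$ is at most
$$\begin{cases}\gamma^{N_x(n)}&\text{if }n<\tau_x\text{ or }x=0,\\ \gamma^{N_x(\tau_x-1)}&\text{if }n\ge\tau_x,\ \theta_x=1,\\ \kappa\gamma^{N_x(n)}&\text{if }n\ge\tau_x,\ \theta_x=0.\end{cases}$$

For delays $d\in[0,\infty]^m$, define
$$\Psi(t)=e^{-p_0t}\prod_{x=1}^m\psi_x(t),\qquad\psi_x(t)=\begin{cases}e^{-p_xt}&t<d_x,\\ \tfrac12e^{-p_xd_x}+\tfrac\kappa2e^{-p_xt}&t\ge d_x.\end{cases}$$
This function is nonincreasing and at most one.

Fix $t_0$. By the law of large numbers, $\max_{n\le t_0/q}q|N_x(n)-p_xn|\to0$ in probability. So, outside an event of vanishing probability that does not depend on the policy, the conditional expectation of $L(n)$ is at most $(1+o(1))\Psi(qn)$ for all $n\le t_0/q$, with $d_x=q\tau_x$. The later steps contribute at most $Re^{-t_0/R}+o(1)$ to $qV^\pi$. Letting $t_0\to\infty$, we obtain
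$$\limsup_{q\downarrow0}qV^{\rm sep}\le\sup_d\int_0^\infty\Psi(t)\,dt.\tag{11}$$
For the class in part 1, the same bound holds with $d\in\{0,\infty\}^m$, because the expected time until every category has appeared does not depend on $q$.

**Part 1.** Let $j$ be the smallest index with $d_j=\infty$, or $j=m+1$ if there is none. Then
$$\Psi(t)\le e^{-2^{-j}t}\prod_{1\le x<j}\tfrac12(1+\kappa e^{-p_xt}).$$
Expand the product over subsets of $\{1,\ldots,j-1\}$, integrate, and group the nonempty subsets by their smallest element $i$. This gives
$$\int_0^\infty\Psi\le2^{1-j}\Big[2^j+\sum_{i=1}^{j-1}\kappa(1+\kappa)^{j-1-i}\,2^i\Big]\le2+\frac{2\kappa}{1-\kappa}=\frac2\delta.$$
With (10), the limiting ratio is at least $\delta(1-\delta)(m-1)/16$, which proves part 1.

**Part 2.** Here $\kappa=1/\ln m\le1/2$. Define
$$S(t)=\{x\ge1:d_x\le t\},\qquad\Lambda(t)=1-\sum_{x\in S(t)}p_x,\qquad b(t)=\#\{x\in S(t):p_xt<1\}.$$
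The choice of frequencies gives $\Lambda(t)\ge2^{-|S(t)|}$. Also, since the numbers $p_xt$ form a geometric progression of ratio two,
$$\prod_{x\ge1:\,p_xt\ge1}(1+\kappa e^{-p_xt/2})\le\exp\Big(\tfrac12\sum_{\ell\ge0}e^{-2^{\ell-1}}\Big)\le2.\tag{12}$$

First consider times with $b(t)\le4\ln m$. We can write
$$\Psi(t)=2^{-|S(t)|}\,e^{-\int_0^t\Lambda}\prod_{x\in S(t)}\big(1+\kappa e^{-p_x(t-d_x)}\big).$$
We have $\int_0^t\Lambda\ge\sum_{x\in S(t)}p_xd_x$, and for $d_x\le t$,
$$e^{-p_xd_x/2}\big(1+\kappa e^{-p_x(t-d_x)}\big)\le1+\kappa e^{-p_xt/2}.$$
Applying these two facts to half of the exponent and using (12),
$$\Psi(t)\le2(1+\kappa)^{b(t)}\Lambda(t)\,e^{-\frac12\int_0^t\Lambda}\le2e^4\Lambda(t)\,e^{-\frac12\int_0^t\Lambda}.$$
These times contribute at most $4e^4$ to the integral.

Now consider times with $b(t)>4\ln m$, which forces $t<2^m$. Times $t<1$ contribute at most one. For $t\ge1$, exactly $\lfloor\log_2t\rfloor$ categories $x\ge1$ have $p_xt\ge1$. Each of them satisfies $\psi_x(t)\le\frac12(1+\kappa e^{-p_xt/2})$, whether or not it has been tested. Each of the $b(t)$ tested categories with $p_xt<1$ satisfies $\psi_x(t)\le3/4$. By (12),
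$$\Psi(t)\le\frac4t\Big(\frac34\Big)^{4\ln m}\le\frac4{mt},$$
and the integral of the right side over $[1,2^m]$ is $4\ln2$.

Therefore $\int_0^\infty\Psi\le4e^4+1+4\ln2<223$ for every $d$. By (10) and (11), the limiting ratio is at least $(m-1)/(1784\ln m)$, which proves part 2. ∎
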